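# Limits of Tensor Robust Principal Component Analysis: The Statistical Price of Dropping Joint Incoherence

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor Robust PCA recovers a tensor of low tubal rank from randomly located gross errors under two assumptions, standard incoherence and joint incoherence. For matrices, the second is regarded as a purely computational requirement. Is the same true for tensors? We show that it is not. Consider tensors with square slices and $N$ entries, of which a fraction $1/2-\delta\ge 1/4$ is corrupted, and let $1/k$ bound the leverage scores. With joint incoherence, the threshold for exact recovery is $k\asymp\delta^{-2}\log N$ in every order. Without it, for tensors of size $n\times n\times2\times\cdots\times2$ with $n$ at most the tube length and $k$ up to a small power of the dimensions, the threshold is

$$k\asymp\delta^{-2}\log N\,\log k .$$

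The lower bound holds against unlimited computation. The matching upper bound uses an inefficient estimator and holds in every order, so no other t-SVD format loses more. The extra factor ranges from $\log\log N$ to $\log N$. It disappears when each Fourier slice is incoherent, and in particular for matrices. For 3-way tensors with long tubes and no joint incoherence, our bounds differ by this factor.

## 1. Introduction

An exact recovery theorem invites two questions. How far can its bounds be raised, and which of its assumptions belong to the problem rather than to the algorithm? We study both for the decomposition of a tensor into a low-rank part and a sparse part.

Robust PCA (RPCA) [3] separates an $n\times n$ matrix of rank $O(n/(\mu\log^2n))$ from a small constant fraction of randomly located errors. Any fraction below $1/2$ can be handled as well [5]. These results use *standard incoherence*, which bounds the leverage scores, and *joint incoherence*, which bounds the entries of $UV^*$. Chen [4] proved that no algorithm succeeds beyond rank of order $n/(\mu\log n)$ at error rate $1/3$. He also showed, under the planted clique conjecture, that efficient algorithms need joint incoherence. He accordingly associated the first condition with the statistical side of the problem and the second with its computational side. For matrix completion, standard incoherence alone is now known to give the optimal single logarithm [17].

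Lu et al. [12] extended RPCA to 3-way tensors through the t-SVD [10]. Given $X=L_0+S_0\in\mathbb R^{n\times n\times n_3}$, their Tensor RPCA (TRPCA) solves

$$\min_{L,S}\ \|L\|_*+\lambda\|S\|_1,\quad\text{s.t. } X=L+S. \tag{1}$$

They assume tensor versions of both conditions with parameter $\mu$. For $\lambda=1/\sqrt{nn_3}$ and a small constant error rate, they prove exact recovery when the tubal rank $r$ satisfies

$$k:=\frac{nn_3}{\mu r}\ \ge\ C\log^2(nn_3). \tag{2}$$

They note that their proof needs joint incoherence, and they suggest an extension to higher orders through the t-SVD of [14]. Later guarantees for other transforms and higher orders keep such a condition [13, 16].

One feature of this theory has no matrix counterpart. Standard incoherence controls the leverage scores only *on average* over the Fourier slices. Zhang and Aeron [18] pointed out that this is much weaker than incoherence of each slice.

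In this work, we show that the averaging gives joint incoherence a statistical role, and we determine the largest possible effect. Let $N$ be the number of entries and $1/2-\delta\in[1/4,1/2)$ the error rate. Up to constants, and in the parameter ranges of Theorem 3.1, we obtain the following conditions on $k$.

| Assumption on $L_0$ | Format | Necessary | Sufficient |
|---|---|---|---|
| Standard only | $n\times n\times2\times\cdots\times2$, $n\le$ tube length | $\delta^{-2}\log N\log k$ | $\delta^{-2}\log N\log k$ |
| Standard only | any | $\delta^{-2}\log N$ | $\delta^{-2}\log N\log k$ |
| Standard in each Fourier slice | any, including matrices | $\delta^{-2}\log N$ | $\delta^{-2}\log N$ |
| Standard and joint | any | $\delta^{-2}\log N$ | $\delta^{-2}\log N$, by (1) |

The first row equally describes 3-way tensors under the Walsh–Hadamard transform. To our knowledge, its comparison with the last row is the first unconditional proof that joint incoherence changes what can be recovered from random errors. The sufficient conditions in the first three rows use an inefficient estimator. We know of no earlier guarantee of this order without joint incoherence, even for matrices.

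Several ideas come from elsewhere. Our main example uses the abundance of subspaces of $\mathbb F_2^d$, as do Green's bound for cliques in random Cayley graphs [8] and the lower bound of Błasiok et al. for subsampled Hadamard matrices [1]. For a single tube, the corresponding $\log N\log\log N$ upper bound goes back to Talagrand's selection theorem [15]. Our upper bound charges corrections at all accuracies to one convex potential, as Burstein, Iosevich and Krause do for scalar signals [2]. Learning a matrix through a Gram matrix is from [9], and the log-determinant potential is from [6].

The new difficulty is that the singular spaces are unknown and vary with the frequency, and that a difference of two incoherent tensors need not be incoherent. We handle it with a potential that mixes log-determinants at $O(\log k)$ scales. We obtain the exact dependence on $\delta$ by comparing two candidate decompositions at a single amplitude level.

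Section 2 fixes the notation and Section 3 states the results. Section 4 proves the lower bounds, Section 5 proves the upper bounds, and Section 6 concludes.

## 2. Notations and Preliminaries

We index the modes after the first two by $G=\mathbb Z_{n_3}\times\cdots\times\mathbb Z_{n_{d+2}}$. Tensors are real arrays in $\mathbb R^{n\times n\times G}$. We put $q=|G|$ and $N=n^2q$. Matrices have $q=1$, and the setting of [12] is $G=\mathbb Z_{n_3}$.

A *position* is a triple $a=(i,j,g)$, and $e_a$ is its basis tensor. The norms $\|\cdot\|_1,\|\cdot\|_F,\|\cdot\|_\infty$ and the inner product are entrywise. Logarithms are natural, and $c,C$ denote positive absolute constants.

For a character $\omega$ of $G$, the Fourier slice of $A$ is $\bar A_\omega=\sum_gA(:,:,g)\overline{\omega(g)}$. Writing $\operatorname{avg}_\omega$ for the mean over characters, we have

$$A_{ijg}=\operatorname{avg}_\omega(\bar A_\omega)_{ij}\,\omega(g),\qquad \langle A,B\rangle=\operatorname{avg}_\omega\operatorname{Tr}(\bar A_\omega^*\bar B_\omega).$$

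**Definition 2.1 (t-product and norms) [10, 12, 14].** The t-product $AB$ has Fourier slices $\bar A_\omega\bar B_\omega$, and $A^*$ has Fourier slices $\bar A_\omega^*$. The nuclear norm is $\|A\|_*=\operatorname{avg}_\omega\|\bar A_\omega\|_*$. Its dual is the spectral norm $\|A\|=\max_\omega\|\bar A_\omega\|$.

**Definition 2.2 (Skinny t-SVD).** The tubal rank of $L$ is $r=\max_\omega\operatorname{rank}\bar L_\omega$. A skinny t-SVD is a factorization $L=U\Sigma V^*$ with $U,V\in\mathbb R^{n\times r\times G}$, $U^*U=V^*V=I$, and every $\bar\Sigma_\omega$ diagonal and nonnegative.

Given such a factorization, put $P=UU^*$, $Q=VV^*$, $P^\perp=I-P$ and $Q^\perp=I-Q$. The subspace $T$ is defined by the orthogonal projection $\mathcal P_{T^\perp}H=P^\perp HQ^\perp$.

As in [12], the errors lie on a uniformly random set $\Omega$ of $m$ positions. Throughout,

$$\rho=m/N\in(0,1/2),\qquad\delta=1/2-\rho,\qquad\xi_a=\mathbf 1[a\in\Omega]-\rho .$$

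For upper bounds we may instead use the Bernoulli model, in which positions enter $\Omega$ independently with probability $\rho$. There $\mathbb P(|\Omega|=m)\ge1/(N+1)$, since $m$ is the mode. Hence a failure probability of $N^{-3}$ in the Bernoulli model gives at most $1/N$ in the uniform model.

We use symmetrization and contraction [11, Lemma 6.3 and Theorem 4.12] in the following form. Let $\varepsilon_a$ be independent uniform signs, and let $\phi$ be 1-Lipschitz with $\phi(0)=0$. In the Bernoulli model, for any bounded family $\mathcal H$ of tensors, any set $\Gamma$ of positions and any $p\ge1$,

$$\Big\|\sup_{H\in\mathcal H}\Big|\sum_{a\in\Gamma}\xi_a\phi(H_a)\Big|\Big\|_{L^p}\le4\,\Big\|\sup_{H\in\mathcal H}\Big|\sum_{a\in\Gamma\cap\Omega}\varepsilon_aH_a\Big|\Big\|_{L^p}. \tag{3}$$

By Jensen's inequality, replacing $\Gamma\cap\Omega$ by $\Gamma$ does not decrease the right side.

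## 3. Limits of Tensor RPCA and Our Results

### 3.1. Three Incoherence Classes

**Definition 3.1.** Let $k\ge2$. The class $\mathcal A_k$ consists of the nonzero tensors having a skinny t-SVD with

$$\operatorname{avg}_\omega(\bar P_\omega)_{ii}\le\frac1k,\qquad\operatorname{avg}_\omega(\bar Q_\omega)_{jj}\le\frac1k\qquad\text{for all }i,j. \tag{4}$$

The class $\mathcal S_k$ requires these bounds for each $\omega$ separately. The class $\mathcal J_k$ requires (4) together with

$$\|UV^*\|_\infty^2\le\frac1{knq}. \tag{5}$$

With $k=nq/(\mu r)$, condition (4) is exactly the standard incoherence (13)–(14) of [12], and (5) is their joint incoherence (15). A smaller $k$ therefore means a larger admissible rank.

Summing (4) over $i$ gives $rk\le n$, so that always $\mu\ge q$. Also, (4) implies

$$\|\mathcal P_Te_a\|_F^2\le\|Pe_a\|_F^2+\|e_aQ\|_F^2\le2/k. \tag{6}$$

An *estimator* is any map, possibly randomized, from $X$ to a tensor. It may depend on $m$ and on the class. Its *success probability* on a class is the infimum of the probability that it returns $L_0$ from $L_0+\mathcal P_\Omega M$. The infimum is over $L_0$ in the class and fixed tensors $M$ with nonzero entries, and $\mathcal P_\Omega$ keeps the entries in $\Omega$. Thus the signs are fixed before $\Omega$ is drawn, as in [12].

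### 3.2. Main Results

**Theorem 3.1 (Lower bounds).** *Let $k\ge2$, let $r\ge1$ satisfy $5rk\le n$, and put $\beta=\log\frac{1-\rho}{\rho}$.*

*(a) Let $G=\mathbb Z_2^d$ and $k\le q^{1/4}$. If*

$$k\le\frac{\log q\,\log k}{32\beta^2},$$

*then every estimator has success probability at most $Cq^{-1/64}$ on the tensors of tubal rank $r$ in $\mathcal A_k$. This holds even when $L_0$ has entries in $\{0,1\}$ and the errors are $\pm1$.*

*(b) Let $G$ be arbitrary. If $k\le\log N/(32\beta^2)$, then every estimator has success probability at most $CN^{-1/64}$ on the tensors of tubal rank $r$ in $\mathcal S_k\cap\mathcal J_k$.*

The assumption $5rk\le n$ says that $\mu\ge5q$, five times the lower bound above. For $\rho\ge1/4$ we have $\beta\asymp\delta$, and the next two results then show that both parts are tight.

**Theorem 3.2 (Recovery without joint incoherence).** *Let $G$ be arbitrary, and let $(\mathcal C,\nu)$ be either $(\mathcal A_k,\,1+\log k)$ or $(\mathcal S_k,\,1)$. If*

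$$k\ge C\delta^{-2}\nu\log N,$$

*then there is an estimator with the following property. For each $L_0\in\mathcal C$, with probability at least $1-1/N$, it returns $L_0$ from $L_0+S_0$ for every $S_0$ supported in $\Omega$.*

No condition is placed on the singular values. The signs and magnitudes of the errors may depend on $\Omega$.

**Proposition 3.3 (Recovery with joint incoherence).** *There are constants $c\le1$ and $C$ such that the following holds for every $G$. Let $L_0\in\mathcal J_k$ with $k\ge C\delta^{-2}\log N$. Let $\lambda=\theta/\sqrt{nq}$ with $c\le\theta\le c\sqrt{\log_2(1/\rho)}$. Then, with probability at least $1-1/N$, the pair $(L_0,S_0)$ is the unique minimizer of (1) for every $S_0$ supported in $\Omega$.*

We draw three consequences.

First, the exponent of the logarithm in (2) can be lowered from 2 to 1, and no estimator can lower it further. For small $\rho$ this is achieved with the choice $\theta=1$ of [12].

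Second, the optimal bound does not survive the removal of joint incoherence. Take $G=\mathbb Z_2^d$ and $n=q$, fix any $\rho\in(0,1/2)$, and let $\mu\ge5q$. The critical tubal rank is of order

$$\frac{nq}{\mu\log N}\quad\text{with (5)},\qquad\qquad\frac{nq}{\mu\log N\log\log N}\quad\text{without (5)}.$$

Between these orders, the convex program succeeds on $\mathcal J_k$ while every estimator fails on $\mathcal A_k$. If instead $\delta\asymp N^{-\gamma}$ for a fixed $\gamma\in(0,1/24)$, the thresholds for $k$ are $\delta^{-2}\log N$ and $\delta^{-2}\log^2N$. A full second logarithm is then necessary.

Third, this loss is caused by the averaging in (4). For $\rho\ge1/4$, the classes $\mathcal S_k$ and $\mathcal J_k$ have thresholds of the same order. Since $\mathcal A_k\subseteq\mathcal S_{k/q}$ for $k\ge2q$, the loss is only a constant for matrices and for bounded tube length, as in color images.

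## 4. Proofs of the Lower Bounds

Both parts of Theorem 3.1 reduce to decoding a binary code.

**Lemma 4.1.** *Let $\mathcal F$ be a family of $h$-element sets of positions, with $1\le h\le|\mathcal F|$ and $\beta^2h\le\frac14\log|\mathcal F|$. Fix a tensor $L_*$ and $\gamma>0$, and put*

$$L_F=L_*+\gamma\mathbf 1_F,\qquad M_F=\gamma(\mathbf 1-2\cdot\mathbf 1_F).$$

*For uniform $F\in\mathcal F$, every estimator returns $L_F$ from $L_F+\mathcal P_\Omega M_F$ with probability at most $C|\mathcal F|^{-1/32}$.*

*Proof.* By conditioning on its randomness, we may assume the estimator is deterministic. The observation is $L_*+\gamma\mathbf 1_{F\triangle\Omega}$.

Put $\ell=\log|\mathcal F|$ and $u=\sqrt{h\ell}/8$. Call $(F,\Omega)$ typical if $\big||F\cap\Omega|-\rho h\big|\le u$. By Hoeffding's inequality for sampling without replacement, atypical pairs have probability at most $2e^{-\ell/32}$.

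For typical pairs, $|F\triangle\Omega|=m+h-2|F\cap\Omega|$ takes at most $2u+1$ values, each at most $m+2\delta h+2u$. We have $\binom N{m+j}\le\binom Nm e^{\beta\max(j,0)}$. Since $\beta\ge4\delta$,

$$\beta(2\delta h+2u)\le\tfrac12\beta^2h+\tfrac14\sqrt{\beta^2h\ell}\le\ell/4 .$$

So typical pairs produce at most $(2u+1)e^{\ell/4}\binom Nm$ different observations.

Each observation is decoded correctly for at most one of the $e^\ell\binom Nm$ equally likely pairs. The probability of success is therefore at most $2e^{-\ell/32}+(2u+1)e^{-3\ell/4}$. As $h\le e^\ell$, this is at most $Ce^{-\ell/32}$. ∎

### 4.1. Proof of Theorem 3.1(a)

Let $h=2^j$ with $k\le h<2k$. Since $2k\le k^2\le\sqrt q$, we have $j\le d/2$. Choose disjoint sets $B_1,\dots,B_r\subseteq\{1,\dots,n-1\}$ of size $h$, and put $u_s=\mathbf 1_{B_s}/\sqrt h$. Let $L_*$ have slice $h\sum_{s<r}u_su_s^\top$ at $g=0$, and zero slices elsewhere.

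For each $j$-dimensional subspace $\Pi\subseteq\mathbb F_2^d$, let $F=\{(n,n,g):g\in\Pi\}$ and $L_F=L_*+\mathbf 1_F$. Let $\Pi^\perp$ be the set of characters that are trivial on $\Pi$. The Fourier slices of $L_F$ are

$$h\sum_{s<r}u_su_s^\top+h\,\mathbf 1[\omega\in\Pi^\perp]\,e_ne_n^\top .$$

They have rank $r$ or $r-1$, so the tubal rank is $r$. A skinny t-SVD is given by

$$\bar U_\omega=\bar V_\omega=\begin{cases}(u_1,\dots,u_{r-1},e_n),&\omega\in\Pi^\perp,\\(u_1,\dots,u_{r-1},u_r),&\text{otherwise.}\end{cases}$$

These factors are real because all characters of $G$ are real.

The index $n$ has leverage one on a fraction $1/h$ of the frequencies, and zero on the rest. Every other index has leverage at most $1/h$ at each frequency. Hence $L_F\in\mathcal A_k$. Discarding the singular vectors of zero singular values would only lower these scores.

The number of subspaces is at least $2^{j(d-j)}\ge q^{j/2}\ge h$. Therefore

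$$\log|\mathcal F|\ge\tfrac12\log q\log k\ge16\beta^2k\ge4\beta^2h .$$

Lemma 4.1 with $\gamma=1$ completes the proof. ∎

### 4.2. Proof of Theorem 3.1(b)

On $\mathbb Z_v$, the function $x\mapsto e^{\pi\mathrm ix(x+v)/v}$ has zero autocorrelation at every nonzero shift. A product of such functions gives $z:G\to\mathbb C$ with $|z|=1$, all of whose Fourier coefficients have modulus $\sqrt q$.

Put $h=\lceil3k\rceil\le4k$ and choose disjoint sets $B_1,\dots,B_r\subseteq\{1,\dots,n\}$ of size $h$. Let $U_0\in\mathbb R^{n\times r\times G}$ have slice $(\mathbf 1_{B_1},\dots,\mathbf 1_{B_r})$ at $g=0$, and zero slices elsewhere. Define $V_0\in\mathbb R^{r\times n\times G}$ and $L_*$ by

$$(V_0)_{sjg}=\sqrt2\,\operatorname{Re}\big(e^{2\pi\mathrm isj/n}z(g)\big),\qquad L_*=U_0V_0 .$$

Since $2r<n$, the $2r$ vectors $(e^{\pm2\pi\mathrm isj/n})_j$ with $1\le s\le r$ are orthogonal. Each Fourier slice of $V_0$ therefore has orthogonal rows of squared norm $nq$. Its entries have squared modulus at most $2q$.

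So every Fourier slice of $L_*$ has rank $r$, left leverage scores at most $1/h<1/k$, and right leverage scores at most $2r/n<1/k$. Moreover $UV^*=L_*/\sqrt{hnq}$, which gives

$$\|UV^*\|_\infty^2\le\frac2{hnq}<\frac1{knq}.$$

Let $\mathcal F$ consist of the $nq$ sets $B_1\times\{j\}\times\{g\}$. Then $L_F=U_0(V_0+\gamma e_{(1,j,g)})$. For small $\gamma$ its Fourier slices still have rank $r$. Singular projections and polar factors are continuous on matrices of fixed rank, so every $L_F$ lies in $\mathcal S_k\cap\mathcal J_k$ once $\gamma$ is small enough.

Finally, $h\le nq$ and $\log|\mathcal F|\ge\frac12\log N\ge4\beta^2h$. Lemma 4.1 applies. ∎

## 5. Proofs of the Upper Bounds

Sections 5.1–5.3 prove Theorem 3.2. Put $\kappa=1/k$. Let $\Lambda=k$ if $\mathcal C=\mathcal A_k$ and $\Lambda=1$ if $\mathcal C=\mathcal S_k$, so that $\nu=1+\log\Lambda$. Fix an admissible t-SVD for every member of $\mathcal C$. For $L\in\mathcal C$, define

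$$\mathcal H_L=\Big\{\frac{L'-L}{\|L'-L\|_F}:L'\in\mathcal C,\ L'\ne L\Big\}.$$

If $L$ and $L'$ both explain the data, then their two error sets cover the support of $L'-L$. We will find weights on this support of which each error set carries less than half.

### 5.1. Differences of Incoherent Tensors

Let $\mathcal B$ be the set of tensors $B$ such that $\|B\|\le1$ and, for every $j$,

$$\operatorname{avg}_\omega\|e_j^*\bar B_\omega\|_2^2\le4\kappa,\qquad\max_\omega\|e_j^*\bar B_\omega\|_2^2\le4\Lambda\kappa .$$

**Lemma 5.1.** *Every $H\in\mathcal H_L$ can be written as $Y+K$, where $Y$ lies in the space $T$ of $L$ and*

$$K=AB^*,\qquad K^*=A'B'^*,\qquad\|Y\|_F,\|A\|_F,\|A'\|_F\le1,\qquad B,B'\in\mathcal B .$$

*Proof.* Take $Y=\mathcal P_TH$ and $K=P^\perp HQ^\perp$. Let $P',Q'$ be the projections of $L'$. Since $P^\perp L=0$ and $L'=L'Q'$, we have $P^\perp H=P^\perp HQ'$. So we may take $A=P^\perp H$ and $B=Q^\perp Q'$. Then

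$$\|e_j^*\bar B_\omega\|_2^2\le2(\bar Q'_\omega)_{jj}+2(\bar Q_\omega)_{jj},$$

which gives $B\in\mathcal B$. Symmetrically, take $A'=Q^\perp H^*$ and $B'=P^\perp P'$. ∎

**Lemma 5.2.** *For every set $\Gamma$ of positions,*

$$\mathbb E\sup_{H\in\mathcal H_L}\Big|\sum_{a\in\Gamma}\varepsilon_aH_a\Big|\le C\sqrt{\nu\kappa|\Gamma|}.$$

*Proof.* Put $Z=\sum_{a\in\Gamma}\varepsilon_ae_a$. By (6), the part $Y$ contributes at most $\mathbb E\|\mathcal P_TZ\|_F\le\sqrt{2\kappa|\Gamma|}$.

View $\Gamma$ as a bipartite multigraph in which $(i,j,g)$ joins row $i$ to column $j$. Let $d_i$ and $d'_j$ be the degrees. Write $Z=Z_1+Z_2$, where $Z_1$ keeps the positions with $d_i\le d'_j$. By Lemma 5.1,

$$|\langle Z,K\rangle|\le\|Z_1B\|_F+\|Z_2^*B'\|_F .$$

The two terms are treated in the same way, so it suffices to prove

$$\mathbb E\sup_{B\in\mathcal B}\|Z_1B\|_F^2\le C\nu\kappa|\Gamma|. \tag{7}$$

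*Case $\Lambda=k$.* Fix $\omega$ and omit the columns of degree zero. Let $D=\operatorname{diag}(d'_j)$ and $W=\bar Z_{1,\omega}D^{-1/2}$. We claim that for every integer $p\ge1$,

$$\mathbb E[(W^*W)^p]_{jj}\le(2p)^p. \tag{8}$$

Expand the left side over closed walks of length $2p$ from $j$. A walk contributes only if its steps can be paired so that paired steps use the same edge. There are at most $(2p)^p$ pairings.

Fix a pairing. The second step of each pair is forced. The first step chooses an edge $(i,j',g)$ of $Z_1$ at the current vertex, and the pair contributes a factor of modulus $1/d'_{j'}$. These factors sum to at most one at a column vertex. They also sum to at most one at a row vertex, because $d'_{j'}\ge d_i$. Thus each pairing contributes at most one, which proves (8).

For $u>0$ we have $W^*W\preceq uI+u^{1-p}(W^*W)^p$. Together with $\bar B_\omega\bar B_\omega^*\preceq I$, this gives

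$$\|\bar Z_{1,\omega}\bar B_\omega\|_F^2\le u\sum_jd'_j\|e_j^*\bar B_\omega\|_2^2+u^{1-p}\operatorname{Tr}\big((W^*W)^pD\big).$$

The first term averages over $\omega$ to at most $4u\kappa|\Gamma|$. The second does not depend on $B$. For $p=\lceil\log k\rceil$ and $u=2ep$, its expectation is at most $ue^{-p}|\Gamma|\le u\kappa|\Gamma|$ by (8). This proves (7).

*Case $\Lambda=1$.* We use the little Grothendieck inequality [7]: if $M,R\succeq0$ and all $R_{jj}\le1$, then $\operatorname{Tr}(MR)\le2\max_{\|x\|_\infty\le1}x^*Mx$, with $x$ complex. For every $\omega$ it gives

$$\sup_{B\in\mathcal B}\|\bar Z_{1,\omega}\bar B_\omega\|_F^2\le8\kappa\max_{\|x\|_\infty\le1}\|\bar Z_{1,\omega}x\|_2^2 .$$

For $t\ge0$, consider the $v_t$ rows with $2^t\le d_i<2^{t+1}$. In $Z_1$ they meet only the $v'_t$ columns with $d'_j\ge2^t$. For fixed $x$, the corresponding coordinates $y_i$ of $\bar Z_{1,\omega}x$ are independent sums of signs, and $\mathbb E\exp(|y_i|^2/(C2^t))\le2$.

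The unit polydisc in $\mathbb C^{v'_t}$ has a $1/2$-net in the maximum norm with at most $25^{v'_t}$ points. Passing to this net loses a factor of at most 4 in the squared norm. Hence $\mathbb E\max_x\sum_i|y_i|^2\le C2^t(v_t+v'_t)$. Since $\sum_t2^t(v_t+v'_t)\le3|\Gamma|$, we obtain (7). ∎

### 5.2. Encoding the Differences

Put $\eta_t=4\sqrt\kappa\,2^{-t}$.

**Lemma 5.3.** *Fix $L\in\mathcal C$. There is an alphabet of at most $7N$ symbols, and a rule that assigns to each valid word $w$ a stage $t(w)\ge1$ and a tensor $H^w$, with the following property. Every $H\in\mathcal H_L$ satisfies $\|H\|_\infty\le\eta_0$ and has valid words $w_1,w_2,\dots$, of lengths $b_t\ge1$, such that*

$$t(w_t)=t,\qquad\|H-H^{w_t}\|_\infty\le\eta_t,\qquad\sum_{t\ge1}b_t\eta_t^2\le C\nu\kappa .$$

*Proof.* We describe $H$ to a receiver who knows only $L$.

**Step 1: Learners.** A *learner* consists of a compact convex set $\mathcal X$, a linear map $\pi$ from it to real arrays, and a smooth function $\Psi$ on $\mathcal X$. Along every segment $\Theta+s\Delta$ in $\mathcal X$, we require

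$$\frac{d^2}{ds^2}\Psi(\Theta+s\Delta)\ge\|\pi\Delta\|_\infty^2. \tag{9}$$

The sender holds a target $\Theta^\circ\in\mathcal X$. The receiver keeps a closed convex subset of $\mathcal X$, initially all of it. Its estimate $\Theta$ minimizes $\Psi$ on that subset, with ties broken by a fixed rule.

A *correction* at tolerance $\tau$ names a position $a$ and a sign such that $\pm\pi(\Theta^\circ-\Theta)_a\ge\tau$. The receiver intersects its set with the half-space $\{\Theta':\pm\pi(\Theta'-\Theta)_a\ge\tau\}$, which contains the target.

The derivative of $\Psi$ at the old estimate, in the direction of the new one, is nonnegative. So by (9), each correction raises the minimum by at least $\tau^2/2$. Over any sequence of corrections,

$$\sum\tau^2\le2\operatorname{osc}\Psi,\qquad\operatorname{osc}\Psi:=\max_{\mathcal X}\Psi-\min_{\mathcal X}\Psi. \tag{10}$$

Write $H=Y+K$ as in Lemma 5.1. For $Y$ we use the Frobenius unit ball of $T$, the identity map, and $\Psi=\kappa\|\cdot\|_F^2$. Condition (9) follows from (6), and $\operatorname{osc}\Psi\le\kappa$.

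**Step 2: Splitting $K$ into rectangles.** Let $\sigma_i=\|A(i,:,:)\|_F$ and $\sigma'_j=\|A'(j,:,:)\|_F$. By Cauchy–Schwarz,

$$|K_{ijg}|\le2\sqrt\kappa\,\min(\sigma_i,\sigma'_j). \tag{11}$$

In particular, $\|H\|_\infty\le\sqrt{2\kappa}+2\sqrt\kappa\le\eta_0$.

Put $I_t=\{i:\sigma_i>2^{-t}\}$, $J_t=\{j:\sigma'_j>2^{-t}\}$ and $h_t=|I_t|+|J_t|$. Then $I_0=J_0=\emptyset$. Since $\sum\sigma_i^2\le1$ and $\sum\sigma_j'^2\le1$,

$$\sum_{t\ge1}h_t4^{-t}\le8/3. \tag{12}$$

By (11), the entries of $K$ outside $I_t\times J_t\times G$ have modulus at most $\eta_t/2$. The set $I_t\times J_t$ arises from $I_{t-1}\times J_{t-1}$ by adding two disjoint rectangles,

$$(I_t\setminus I_{t-1})\times J_t\qquad\text{and}\qquad I_{t-1}\times(J_t\setminus J_{t-1}).$$

We build a learner for $K$ on the first. The second is handled by the same construction applied to $K^*=A'B'^*$.

**Step 3: The learner for a rectangle.** Let $\mathcal X$ consist of the families $\Theta=(\Theta_\omega)$ of positive semidefinite matrices, indexed by the disjoint union of $I_t\setminus I_{t-1}$ and $J_t$, that satisfy

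$$\operatorname{avg}_\omega(\Theta_\omega)_{vv}\le1\ \text{ for every index }v,\qquad(\Theta_\omega)_{jj}\le\Lambda\ \text{ for all }j\in J_t\text{ and all }\omega.$$

Put $\pi(\Theta)_{ijg}=\eta_t\operatorname{Re}\operatorname{avg}_\omega(\Theta_\omega)_{ij}\,\omega(g)$.

The target $\Theta^\circ_\omega$ is the Gram matrix of the row vectors $2^{t-1}e_i^*\bar A_\omega$ and $e_j^*\bar B_\omega/(2\sqrt\kappa)$. It lies in $\mathcal X$ because $\sigma_i\le2^{1-t}$ and $B\in\mathcal B$. Its image under $\pi$ is $K$ on the rectangle.

Let $\alpha$ range over the powers $1,2,4,\dots$ that are less than $2\Lambda$, and define

$$\Psi(\Theta)=-8\eta_t^2\sum_\alpha\alpha\operatorname{avg}_\omega\log\det(I+\Theta_\omega/\alpha).$$

There are at most $2\nu$ values of $\alpha$, and $0\le\alpha\log\det(I+\Theta_\omega/\alpha)\le\operatorname{Tr}\Theta_\omega$. Hence

$$\operatorname{osc}\Psi\le16\nu h_t\eta_t^2. \tag{13}$$

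To verify (9), fix $(i,j)$ in the rectangle and work at one frequency, whose index we omit. With $R=(\alpha I+\Theta)^{-1/2}$, the second derivative of $-\alpha\log\det(I+\Theta/\alpha)$ in direction $\Delta$ is

$$\alpha\|R\Delta R\|_F^2\ \ge\ \frac{\alpha|\Delta_{ij}|^2}{(\alpha+\Theta_{ii})(\alpha+\Theta_{jj})}.$$

All these terms are nonnegative. Keep only the one in which $\alpha$ is the least power of two with $\alpha\ge\max(1,\Theta_{jj})$. This $\alpha$ is less than $2\Lambda$ and at most $1+2\Theta_{jj}$. The retained term is therefore at least

$$\frac{|\Delta_{ij}|^2}{2(1+\Theta_{ii}+2\Theta_{jj})}.$$

The denominator averages over $\omega$ to at most 8. By Cauchy–Schwarz, the second derivative of $\Psi$ is at least $\eta_t^2\big(\operatorname{avg}_\omega|(\Delta_\omega)_{ij}|\big)^2$. This is at least $|\pi(\Delta)_{ijg}|^2$ for every $g$, which proves (9).

**Step 4: The words.** At stage $t$, the sender names the new elements of $I_t$ and $J_t$. This opens two new learners. The sender then corrects all open learners, including the one for $Y$, at tolerance $\eta_t/2$ until no correction is possible. This terminates by (10). A marker ends the stage.

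A correction specifies a position, a sign, and whether it concerns $Y$ or $K$. So $2n+4N+1\le7N$ symbols suffice.

Let $w_t$ be the transcript of the first $t$ stages, and call the transcripts that can arise in this way valid. Let $H^{w_t}$ be the sum of the current estimates $\pi(\Theta)$, each extended by zero. It is determined by $L$ and $w_t$, and $\|H-H^{w_t}\|_\infty\le\eta_t$.

Let $c_t$ be the number of symbols sent at stage $t$. By (10), (12) and (13),

$$\sum_tc_t\eta_t^2\le\sum_t(1+h_t)\eta_t^2+8\Big(\kappa+32\nu\sum_th_t\eta_t^2\Big)\le C\nu\kappa .$$

Since $b_t=c_1+\dots+c_t$, we have $\sum_tb_t\eta_t^2=\frac43\sum_tc_t\eta_t^2$. ∎

### 5.3. Proof of Theorem 3.2

Let $\phi(x)=\min\{(|x|-3)_+,1\}$. For a valid word $w$ of stage $t$, put $\Gamma_w=\{a:|H^w_a|\ge2\eta_t\}$. Call a set $\Omega$ *good for $L$* if, for every valid word $w$ of stage $t$ and length $b$,

$$\sup_{H\in\mathcal H_L}\sum_{a\in\Gamma_w}\xi_a\,\phi(H_a/\eta_t)\le C_1\sqrt{|\Gamma_w|}\Big(\frac{\sqrt{\nu\kappa}}{\eta_t}+\sqrt{b\log N}\Big). \tag{14}$$

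**A random set is good.** Work in the Bernoulli model. By (3) and Lemma 5.2, the left side of (14) has mean at most $C\sqrt{\nu\kappa|\Gamma_w|}/\eta_t$. It depends on $|\Gamma_w|$ independent variables, and each changes it by at most one. By the bounded differences inequality, it exceeds its mean by more than $2\sqrt{|\Gamma_w|\,b\log N}$ with probability at most $N^{-8b}$.

There are at most $(7N)^b\le N^{3b}$ words of length $b$, since $N\ge k^2\ge4$. For a suitable absolute constant $C_1$, the set $\Omega$ is therefore good for $L$ with probability at least $1-N^{-3}$.

**The estimator.** Given $X$, return any $L\in\mathcal C$ such that $X-L$ is supported in a set that is good for $L$. Return zero if there is none. The true tensor qualifies whenever $\Omega$ is good for it. It remains to show that two different tensors cannot both qualify.

Suppose that $L\ne L'$ qualify, with good sets $\Omega$ and $\Omega'$. Then $H=(L'-L)/\|L'-L\|_F$ is supported in $\Omega\cup\Omega'$. Let $b_t$ be the word lengths for $H\in\mathcal H_L$, and $b'_t$ those for $-H\in\mathcal H_{L'}$. Put

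$$s_t=\#\{a:|H_a|\ge\eta_t\},\qquad\Phi_t=\sum_a\phi(H_a/\eta_t),\qquad t_0=\lceil\log_2N\rceil+4 .$$

**Choosing one level.** The entries with $|H_a|<4\eta_{t_0}$ carry squared mass at most $1/N\le1/2$. Since $\|H\|_\infty\le\eta_0$, each remaining entry satisfies $4\eta_t\le|H_a|<8\eta_t$ for some $1\le t\le t_0$. At that level $\phi(H_a/\eta_t)=1$. Hence

$$\sum_{t=1}^{t_0}\eta_t^2\Phi_t\ge\frac1{128}.$$

On the other hand, $\sum_ts_t\eta_t^2\le4/3$, so Lemma 5.3 gives

$$\sum_{t=1}^{t_0}\eta_t^2\Big(s_t+\frac{b_t+b'_t}{\nu\kappa}+\frac1{t_0\eta_t^2}\Big)\le C .$$

Comparing the two sums, some $t\le t_0$ satisfies

$$s_t+\frac{b_t+b'_t}{\nu\kappa}+\frac1{t_0\eta_t^2}\le C_2\Phi_t. \tag{15}$$

In particular, $\Phi_t>0$.

**The contradiction.** Let $w$ be the stage-$t$ word for $H$. Since $\|H-H^w\|_\infty\le\eta_t$, the set $\Gamma_w$ contains the support of $\phi(H/\eta_t)$ and has at most $s_t$ elements. Substituting (15) into (14) yields

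$$\sum_{a\in\Omega}\phi(H_a/\eta_t)-\rho\,\Phi_t\le C_3\Phi_t\sqrt{\nu\kappa\log N}<\delta\,\Phi_t .$$

The last step holds once the constant in the theorem exceeds $C_3^2$. So $\Omega$ carries less than half of the weight $\Phi_t$.

The function $\phi$ is even, and (15) also bounds $b'_t$. The same argument applied to $L'$ and $-H$ therefore shows that $\Omega'$ carries less than half of the same weight. But $\Omega\cup\Omega'$ carries all of it, a contradiction. ∎

### 5.4. Proof of Proposition 3.3

Choose $c$ small and then $C$ large. By (5) and the lower bound on $k$, we have $\|UV^*\|_\infty\le\delta\lambda$. For any $H$ and any $S_0$ supported in $\Omega$, the subgradient and triangle inequalities give

$$\|L_0+H\|_*-\|L_0\|_*\ge\langle UV^*,H\rangle+\|\mathcal P_{T^\perp}H\|_*,$$

$$\|S_0-H\|_1-\|S_0\|_1\ge2\delta\|H\|_1-2\sum_a\xi_a|H_a| .$$

Define the norm $\|H\|_\sharp=\delta\|H\|_1+\lambda^{-1}\|\mathcal P_{T^\perp}H\|_*$. Moving from $(L_0,S_0)$ to $(L_0+H,S_0-H)$ increases the objective by at least $\lambda\big(\|H\|_\sharp-2\sum_a\xi_a|H_a|\big)$. It therefore suffices to show that

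$$\zeta:=\sup_{\|H\|_\sharp\le1}\Big|\sum_a\xi_a|H_a|\Big|<\frac12 .$$

Work in the Bernoulli model. Put $Z=\sum_{a\in\Omega}\varepsilon_ae_a$ and $p=\lceil3\log N\rceil$. Since $\langle Z,H\rangle=\langle\mathcal P_TZ,H\rangle+\langle Z,\mathcal P_{T^\perp}H\rangle$, inequality (3) gives

$$\|\zeta\|_{L^p}\le4\delta^{-1}\big\|\,\|\mathcal P_TZ\|_\infty\big\|_{L^p}+4\lambda\big\|\,\|Z\|\,\big\|_{L^p}.$$

A maximum of at most $N$ variables costs a factor of at most $N^{1/p}\le e$ in $L^p$. By (6) and Khintchine's inequality, the first term is thus at most $C'\delta^{-1}\sqrt{\log N/k}$.

For the second term, $\mathbb E\exp(Z_a^2\log(1/\rho))\le2$. So the real and imaginary parts of each $\bar Z_\omega$ have independent centered entries of subgaussian norm at most $v=C'\sqrt{q/\log(1/\rho)}$. The standard net bound gives each of these matrices a spectral norm of at most $C'v(\sqrt n+\sqrt p)$ in $L^p$. Since $n\ge k\ge\log N$, the second term is at most $C''\theta/\sqrt{\log(1/\rho)}$.

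Our choice of $c$ and $C$ now gives $\|\zeta\|_{L^p}\le1/(2e)$. By Markov's inequality, $\mathbb P(\zeta\ge1/2)\le e^{-p}\le N^{-3}$. ∎

## 6. Conclusions and Future Work

For square slices and a fixed error rate, the rank bound of TRPCA can be improved by one logarithm and no more. Without joint incoherence, exact recovery with unlimited computation costs at most a further factor $\log k$. For tensors of size $n\times n\times2\times\cdots\times2$ with $n\le q$, in the range of Theorem 3.1, this factor is unavoidable. It comes from the averaging over frequencies in the tensor incoherence condition, and it is absent for matrices.

We have not decided whether the factor $\log k$ is needed on $\mathcal A_k$ for long cyclic tubes. A cyclic group has at most one subgroup of each order, so our example does not carry over. The leading constants in the thresholds also remain to be found.
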